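# Solving Entropy-Regularized Hybrid Factored MDPs of Bounded Treewidth in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Small treewidth makes inference in graphical models tractable, but it does not by itself do the same for planning. Methods for factored Markov decision processes (MDPs) therefore restrict the value function to a chosen basis and place continuous variables on a grid. We show that neither restriction is needed for the entropy-regularized objective, at any fixed positive temperature. We consider hybrid factored MDPs of bounded treewidth and degree in which each state variable has bounded influence on the value. Our algorithm samples an action *exactly* from the optimal centralized policy, and estimates the optimal value without bias, in expected time polynomial in the number of variables. State and action variables may be continuous or discrete, and no smoothness is assumed. The influence condition holds on rings for every discount factor $\gamma$, and on any network of fan-out $d$ when $\gamma d<1$. This threshold is sharp: approximating the value is NP-hard at treewidth two when $\gamma d>1$. It is also NP-hard at treewidth two without regularization.

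## 1 Introduction

Factored MDPs describe a large stochastic control problem through local rewards and a dynamic Bayesian network (DBN). One would like the cost of planning to be governed by the treewidth of this description, as the cost of inference is. The difficulty, pointed out by Koller and Parr [15], is that the value function does not inherit the structure of the model. Every Bellman backup couples more variables, and soon all of them interact.

The usual response is to impose structure on the value function [9]. Guestrin, Hauskrecht and Kveton [8] carried this approach to *hybrid* models, which have both continuous and discrete variables. Their hybrid approximate linear program fits a combination of local basis functions. It evaluates expectations by pairing beta densities with polynomials, and enforces its constraints on an $\varepsilon$-grid at a cost exponential only in treewidth. Their error bound has two terms. One comes from the grid and requires Lipschitz continuity. The other is the distance from the optimal value function to the span of the basis, which refining the grid does not reduce. This leaves open when the structure of the model alone suffices for computing an optimal policy.

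In this paper we answer that question for the entropy-regularized objective, which underlies maximum-entropy reinforcement learning [10, 24] and dynamic logit models in economics [22]. Fix any temperature $\tau>0$, however small. If the treewidth, the degree and the influence of single state variables are bounded, then the optimal policy can be executed exactly in expected polynomial time (Theorem 1). There are no basis functions and no grid. The algorithm needs only to sample the local distributions and evaluate the local rewards, so a continuous variable costs no more than a binary one. We also show that regularization, bounded treewidth, bounded degree and a limit on influence are each needed unless NP = RP (Theorem 2).

Earlier guarantees for regularized planning are of three kinds. Simulation-based planners, such as that of Grill *et al.* [7] (see also [5]), allow arbitrary state spaces. However, they enumerate the joint actions, of which we have exponentially many or a continuum. Localized methods for networked MDPs [3, 20, 23] scale to many agents by proving that correlations decay with distance. Among these, Zhang *et al.* [23] compete with the optimal centralized policy, assuming weak coupling and strong regularization. Our class contains low-temperature Ising models on trees, in which the action at the root depends strongly on the states of the distant leaves. Finally, Kappen *et al.* [13] reduce control to graphical model inference when the controller can reshape the entire transition law and there is no discounting. With uncontrolled noise, the Bellman equation alternates expectations with logarithms and exponentials, and that reduction is unavailable. To our knowledge, no polynomial-time algorithm was previously known for our class, even with binary variables.

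Our algorithm starts from an empty model and switches its factors on in small steps. We maintain two randomized procedures. One samples the optimal policy, and the other compares the values of two states that differ in one variable. We prove that each step, whether it changes a reward or the dynamics, multiplies the cost of this pair by an absolute constant. Costs add over independent parts of the model. Ordering the steps along balanced separators therefore leaves only logarithmically many multiplications.

Several ingredients are borrowed. The identity relating two regularized MDPs is due to Adamczyk *et al.* [1], following Hunt *et al.* [12]. We transform random coins with Bernoulli factories [11, 14], which Ortega *et al.* [19] and Dughmi *et al.* [6] used to sample Gibbs distributions. Solving a nonlinear equation by a branching process goes back to McKean [18]. Merging samplers along a decomposition of a graphical model is the idea behind divide-and-conquer Monte Carlo [16].

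## 2 Entropy-regularized hybrid factored MDPs

We use the model of [8], without its parametric assumptions.

**Variables:** There are state variables $\mathbf X=\{X_1,\dots,X_n\}$ and action variables $\mathbf A=\{A_1,\dots,A_m\}$, and $N=n+m$. Each variable ranges over a finite set or over $[0,1]$. All functions and kernels below are assumed measurable.

**Transitions:** Given a state $\mathbf x$ and an action $\mathbf a$, the next values $X_i'$ are drawn independently from conditional probability functions (CPFs) $p_i(\cdot\mid\mathsf{Par}(X_i'))$, where $\mathsf{Par}(X_i')\subseteq\mathbf X\cup\mathbf A$. A CPF may be a beta mixture, but it may also be deterministic or discontinuous. We write $PV(\mathbf x,\mathbf a)=E[V(\mathbf x')\mid\mathbf x,\mathbf a]$ for the backprojection of $V$.

**Rewards:** The reward is $R=\sum_jR_j$. Each $R_j$ takes values in $[0,1]$ and is a function of a nonempty set of variables, its *scope*.

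**Structure:** A *factor* is a local reward or a CPF, and $M$ is the number of factors. The scope of $p_i$ is $\{X_i\}\cup\mathsf{Par}(X_i')$. The *interaction graph* joins two variables when they share a scope. It is the cost network of [8] for a basis with one function per state variable. We denote its treewidth by $w$. The *degree* $\Delta$ is the largest number of factors whose scopes contain a common variable. The *fan-out* $d$ is the largest number of next-state variables that have a common state variable as a parent.

**Policy:** Fix a discount factor $\gamma\in[0,1)$, a temperature $\tau>0$, and a product distribution $\mu$ on joint actions, such as the uniform one. At time $t$ a policy observes the entire history and chooses a distribution $\pi_t$ over joint actions. It seeks to maximize
$$E\sum_{t\ge0}\gamma^t\big[R(\mathbf x_t,\mathbf a_t)-\tau\,\mathrm{KL}(\pi_t\,\|\,\mu)\big].$$

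**Value function:** By the Gibbs variational principle [10, 24], the optimal value and policy satisfy
$$V^*(\mathbf x)=\tau\log\int e^{Q^*(\mathbf x,\mathbf a)/\tau}\mu(d\mathbf a),\qquad Q^*=R+\gamma PV^*,\tag{1}$$
$$\pi^*(d\mathbf a\mid\mathbf x)=e^{(Q^*(\mathbf x,\mathbf a)-V^*(\mathbf x))/\tau}\,\mu(d\mathbf a).\tag{2}$$
The backup in Equation (1) is monotone and turns an added constant $c$ into $\gamma c$. It is thus a $\gamma$-contraction in the max-norm, and $V^*$ is its only bounded fixed point.

Let $V^0$ be the unregularized optimal value. If there are $J$ joint actions and $\mu$ is uniform, the regularized backup lies below the ordinary one by at most $\tau\log J$. Hence
$$V^0-\frac{\tau\log J}{1-\gamma}\le V^*\le V^0.\tag{3}$$

**Computation:** We charge unit time for sampling a CPF or a component of $\mu$, for evaluating a local reward, and for copying a variable. Arithmetic operations and draws from explicitly specified discrete distributions also take unit time.

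## 3 Incremental solutions for hybrid MDPs

We approach the given MDP through a sequence of simpler ones.

### 3.1 Formulation

Fix a default value $o_i$ for each state variable, and give each factor a weight in $[0,1]$. For a weight vector $\lambda$, the *partial model* replaces each $R_j$ by $\lambda_jR_j$ and each $p_i$ by
$$\lambda_ip_i+(1-\lambda_i)\delta_{o_i},$$
where $\delta_{o_i}$ is the point mass at $o_i$. We write $R_\lambda,P_\lambda,V_\lambda,Q_\lambda,\pi_\lambda$ for its reward, transition and optimal solution. With all weights zero, $V_\lambda=0$ and $\pi_\lambda=\mu$. With all weights one, we recover the given MDP.

The difference between two partial models is itself a regularized control problem, in which the old optimal policy plays the role of $\mu$.

**Proposition 1** ([1]) *For weight vectors $\lambda,\lambda'$, let*
$$U=\frac{V_{\lambda'}-V_\lambda}{\tau},\qquad r=\frac{R_{\lambda'}-R_\lambda+\gamma(P_{\lambda'}-P_\lambda)V_\lambda}{\tau},\qquad q=r+\gamma P_{\lambda'}U.$$
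*Then $\pi_{\lambda'}(d\mathbf a\mid\mathbf x)=e^{q(\mathbf x,\mathbf a)-U(\mathbf x)}\pi_\lambda(d\mathbf a\mid\mathbf x)$, and $U$ is the only bounded solution of*
$$U(\mathbf x)=\log\int e^{r(\mathbf x,\mathbf a)+\gamma P_{\lambda'}U(\mathbf x,\mathbf a)}\,\pi_\lambda(d\mathbf a\mid\mathbf x).\tag{4}$$

**Proof:** The definitions give $Q_{\lambda'}=Q_\lambda+\tau q$, so the formula for $\pi_{\lambda'}$ follows from Equation (2). Integrating it over $\mathbf a$ gives Equation (4), whose right side is a $\gamma$-contraction in $U$. ■

Three obstacles separate this identity from an efficient algorithm. First, $r$ involves $V_\lambda$, whose range grows with the size of the model. Second, Equation (4) is a nonlinear equation over the entire hybrid state space. Third, there are $M$ factors to switch on, and losing a constant factor for each would take exponential time. We treat these in Sections 3.2, 4 and 5.

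### 3.2 Influence of a state variable

When a single CPF changes, $r$ involves only differences of $V_\lambda$ along one coordinate.

**Definition 1** *A number $B$ is an* influence bound *if $|V_\lambda(\mathbf x)-V_\lambda(\mathbf y)|\le B$ for all $\lambda$ and all states $\mathbf x,\mathbf y$ that differ in one variable.*

Such a bound can be read off the DBN, by arguments familiar from networked MDPs [20, 23]. Let $\theta\le1$ bound the total variation distance by which a CPF changes when one of its state parents changes. For a set $S$ of state variables, let $\mathsf{Ch}(S)$ consist of those $X_i$ for which $\mathsf{Par}(X_i')$ meets $S$. Let $g(t)=\max_i|\mathsf{Ch}^t(\{X_i\})|$.

**Proposition 2** *The number $\Delta\sum_{t\ge0}\gamma^tg(t)$ is an influence bound. If $\gamma\theta d<1$, so is $\Delta/(1-\gamma\theta d)$.*

**Proof:** Let $\mathcal T$ be the backup of a partial model. Since $\mu$ does not depend on the state,
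$$|\mathcal TV(\mathbf x)-\mathcal TV(\mathbf y)|\le\sup_{\mathbf a}\big|(R_\lambda+\gamma P_\lambda V)(\mathbf x,\mathbf a)-(R_\lambda+\gamma P_\lambda V)(\mathbf y,\mathbf a)\big|.$$
Let $\mathrm{osc}_S(V)$ be the supremum of $|V(\mathbf x)-V(\mathbf y)|$ over states that agree outside $S$. Under a common action, the rewards at two such states differ by at most $\Delta|S|$. Their successors can be coupled to agree outside $\mathsf{Ch}(S)$. Thus
$$\mathrm{osc}_S(\mathcal TV)\le\Delta|S|+\gamma\,\mathrm{osc}_{\mathsf{Ch}(S)}(V).$$
Iterating from $V=0$ and passing to the limit proves the first claim.

For the second, let $\ell(V)=\max_i\mathrm{osc}_{\{X_i\}}(V)$. Changing one state variable changes at most $d$ coordinates of the product distribution of the next state, each by at most $\theta$ in total variation. Replacing these coordinates one at a time gives $\ell(\mathcal TV)\le\Delta+\gamma\theta d\,\ell(V)$. We again iterate from zero. ■

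Neither bound involves the temperature. For a network made of pieces of bounded size joined in a line or a cycle, such as the irrigation rings of [8], we have $g(t)=O(t+1)$. Then $B=O(\Delta/(1-\gamma)^2)$, whatever the CPFs are.

From now on we fix an influence bound, enlarged if necessary so that $B\ge\max(1,\tau)$, and put
$$\kappa=\frac{B}{\tau(1-\gamma)^2}\ge1.$$

## 4 Exact increments

Each partial model will be solved by calling the solution of the previous one, and these calls are deeply nested. Averaging many samples at every level would be too expensive. We instead represent a real number by a single random sign with the correct mean.

### 4.1 Signed coins

A *coin for* $z\in[-1,1]$ is a procedure that returns $\pm1$ with mean $z$, using fresh randomness on each call. A fair coin is a coin for $0$. Coins can be negated, and choosing among coins at random gives convex combinations. We need two further operations.

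**Power series:** Suppose $F(z)=\sum_{k\ge1}c_kz^k$ with $\sum_k|c_k|\le c$. Choose $k$ with probability $|c_k|/c$, flip a coin for $z$ exactly $k$ times, and return $\mathrm{sign}(c_k)$ times the product. With the remaining probability, flip a fair coin. This standard construction is a coin for $F(z)/c$, and it flips the coin for $z$ on average $\sum_kk|c_k|/c$ times.

**Doubling:** We use Theorem 1 of Huber [11]. Given $C>1$, $\epsilon>0$ and independent Bernoulli($p$) samples, where $p$ is unknown and $Cp\le1-\epsilon$, his algorithm returns a Bernoulli($Cp$) sample. It uses at most $9.5\,C/\epsilon$ samples in expectation, with constant work per sample.

**Lemma 1** *From a coin for $z\in[-\frac14,\frac14]$ one obtains a coin for $2z$ with $O(1)$ expected flips.*

**Proof:** The coin shows $+1$ with probability $p=(1+z)/2\in[\frac38,\frac58]$. Huber's algorithm gives an event of probability $p_1=\frac43p\in[\frac12,\frac56]$. Applied to its complement, the algorithm gives an event of probability $p_2=\frac32(1-p_1)\le\frac34$. Finally, $1-p_2=(1+2z)/2$. ■

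### 4.2 Solvers and backprojections

**Definition 2** *A* solver *for the partial model $\lambda$ consists of two procedures:*

- $\mathrm{Act}_\lambda(\mathbf x)$ *returns a sample from $\pi_\lambda(\cdot\mid\mathbf x)$.*
- $\mathrm{Diff}_\lambda(\mathbf x,\mathbf y)$*, for states differing in at most one variable, is a coin for $(V_\lambda(\mathbf x)-V_\lambda(\mathbf y))/(2B)$.*

*The solver has* cost $T$ *if both procedures take expected time at most $T$ on every input, and $T$ is at least the number of variables in the model.*

The last condition means that copying a state or sampling a transition takes time $O(T)$. We repeatedly use the following form of Wald's identity: adaptively chosen calls to a solver take expected time at most $T$ times the expected number of calls.

Define the constants
$$b=\frac{1-\gamma}{8},\quad\eta=\frac{(1-\gamma)b}{2},\quad\rho=\eta+\gamma b,\quad\sigma=e^\rho-1,\quad s=\lceil32\kappa\rceil.$$
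They satisfy
$$b-\rho=\frac{(1-\gamma)b}2,\qquad\rho\le\sigma\le2b\le\frac14,\qquad\frac{2B}{\tau s}\le\eta.\tag{5}$$
A *step* raises the weight of one factor by $1/s$. For the rest of this section, $\lambda'$ is obtained from $\lambda$ by a step, and a solver of cost $T$ for $\lambda$ is given. The functions $r,q,U$ are those of Proposition 1.

**Lemma 2** *There is a coin for $r(\mathbf x,\mathbf a)/\eta$ with expected time $O(T)$.*

**Proof:** If the factor is a reward $R_j$, then $r=R_j/(\tau s)$. This lies in $[0,\eta]$ by Equation (5), and we evaluate it directly.

Suppose the factor is the CPF $p_i$. Draw $\mathbf x'$ with coordinate $i$ from $p_i$ and the other coordinates from their CPFs in model $\lambda$, all conditioned on $(\mathbf x,\mathbf a)$. Let $\mathbf y'$ be $\mathbf x'$ with coordinate $i$ replaced by $o_i$. Since the transition is affine in $\lambda_i$,
$$\frac{r(\mathbf x,\mathbf a)}{\eta}=\frac{2\gamma B}{\tau s\eta}\;E\left[\frac{V_\lambda(\mathbf x')-V_\lambda(\mathbf y')}{2B}\right].$$
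The leading coefficient is at most one by Equation (5). With that probability we return $\mathrm{Diff}_\lambda(\mathbf x',\mathbf y')$, and otherwise we flip a fair coin. ■

### 4.3 The value increment

We now read Equation (4) as a program. It consists of four mutually recursive coins.

- $\mathrm{Backup}(\mathbf x,\mathbf a)$: With probability $\eta/\rho$, flip the coin of Lemma 2. With the remaining probability $\gamma b/\rho$, draw $\mathbf x'\sim P_{\lambda'}(\cdot\mid\mathbf x,\mathbf a)$ and return $\mathrm{Inc}(\mathbf x')$.
- $\mathrm{Exp}(\mathbf x,\mathbf a)$: Apply the power series $F(z)=e^{\rho z}-1$, with $c=\sigma$, to $\mathrm{Backup}(\mathbf x,\mathbf a)$.
- $\mathrm{Mean}(\mathbf x)$: Draw $\mathbf a$ from $\mathrm{Act}_\lambda(\mathbf x)$ and return $\mathrm{Exp}(\mathbf x,\mathbf a)$.
- $\mathrm{Inc}(\mathbf x)$: Apply the power series $F(z)=\log(1+\sigma z)$, with $c=b$, to $\mathrm{Mean}(\mathbf x)$.

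The recursion has no depth limit. It terminates because, for a small step, the logarithm and the exponential are so nearly linear that discounting outweighs their branching.

**Proposition 3** *These procedures are well defined and halt with probability one. $\mathrm{Inc}(\mathbf x)$ is a coin for $U(\mathbf x)/b$, and $\mathrm{Exp}(\mathbf x,\mathbf a)$ is a coin for $(e^{q(\mathbf x,\mathbf a)}-1)/\sigma$. Both take expected time $O(T/(1-\gamma))$.*

**Proof:** We first check the normalizations. The coefficients of the series in Exp sum to $\sigma$. The absolute values of those in Inc sum to $-\log(1-\sigma)=\varphi(\rho)$, where $\varphi(t)=-\log(2-e^t)$. For $0\le t\le\frac18$,
$$\varphi'(t)=\frac1{2e^{-t}-1}\le\frac1{1-2t}\le1+4t.$$
Hence $\varphi(\rho)\le\rho+2b^2=\rho+(1-\gamma)b/4\le b$, as required.

Next we count calls. In expectation, Inc directly calls Mean $\sigma/(b(1-\sigma))$ times, and Exp directly calls Backup $\rho e^\rho/\sigma\in[1,2]$ times. So one call of Inc, excluding nested calls of Inc, makes on average
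$$\frac{\rho e^\rho}{b(1-\sigma)}=\frac\rho b\,\varphi'(\rho)\le\frac32$$
calls of Backup, and no more calls of Mean than that. Each Backup recurses with probability $\gamma b/\rho$. The expected number of directly nested calls of Inc is therefore
$$\gamma\varphi'(\rho)\le\gamma(1+4b)\le\frac{1+\gamma}2<1.$$
The numbers of flips, and the branch taken by Backup, are drawn independently of all states, actions and returned signs. The calls of Inc thus form a subcritical Galton–Watson tree. This tree is almost surely finite and has expected size at most $2/(1-\gamma)$. Each node takes expected time $O(T)$, which proves the time bound for Inc. The bound for Exp follows, since it makes at most two direct calls of Backup on average.

It remains to identify the means. Let $u(\mathbf x)=b\,E[\mathrm{Inc}(\mathbf x)]$, a measurable function with $|u|\le b$, and let $\tilde q=r+\gamma P_{\lambda'}u$. Then Backup is a coin for $\tilde q/\rho$, and Exp is a coin for $(e^{\tilde q}-1)/\sigma$. Consequently Mean is a coin for $(\int e^{\tilde q}d\pi_\lambda-1)/\sigma$. By the definition of Inc,
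$$u(\mathbf x)=\log\int e^{\tilde q(\mathbf x,\mathbf a)}\pi_\lambda(d\mathbf a\mid\mathbf x).$$
So $u$ is a bounded solution of Equation (4). Proposition 1 gives $u=U$, and hence $\tilde q=q$. ■

### 4.4 Updating the solver

**Proposition 4** *There is an absolute constant $K\ge1$ such that a solver of cost $T$ for $\lambda$ yields a solver of cost $KT$ for $\lambda'$.*

**Proof:** To implement $\mathrm{Act}_{\lambda'}(\mathbf x)$, draw $\mathbf a$ from $\mathrm{Act}_\lambda(\mathbf x)$. Flip $\mathrm{Exp}(\mathbf x,\mathbf a)$ with probability $\sigma$, and a fair coin otherwise. Return $\mathbf a$ if the result is $+1$, and start again if not.

Given $\mathbf a$, the acceptance probability is $e^{q(\mathbf x,\mathbf a)}/2\ge(1-\sigma)/2\ge\frac38$. By Proposition 1, the accepted action has distribution $\pi_{\lambda'}(\cdot\mid\mathbf x)$. The expected number of rounds is at most $\frac83$. Each round takes expected time $O(T)+\sigma\cdot O(T/(1-\gamma))=O(T)$.

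To implement $\mathrm{Diff}_{\lambda'}(\mathbf x,\mathbf y)$, write
$$\frac{V_{\lambda'}(\mathbf x)-V_{\lambda'}(\mathbf y)}{4B}=\frac12\cdot\frac{V_\lambda(\mathbf x)-V_\lambda(\mathbf y)}{2B}+\frac{\tau b}{4B}\cdot\frac{U(\mathbf x)}b+\frac{\tau b}{4B}\cdot\frac{-U(\mathbf y)}b.$$
Since $B\ge\tau$, the last two weights are each at most $b/4$, and the three weights sum to less than one. A mixture of $\mathrm{Diff}_\lambda(\mathbf x,\mathbf y)$, $\mathrm{Inc}(\mathbf x)$, $-\mathrm{Inc}(\mathbf y)$ and a fair coin is thus a coin for the left side. Its expected time is $O(T)+b\cdot O(T/(1-\gamma))=O(T)$.

By Definition 1, the left side lies in $[-\frac14,\frac14]$. Lemma 1 doubles it with $O(1)$ expected flips, which gives $\mathrm{Diff}_{\lambda'}$. ■

The final doubling restores the normalization $2B$. Without it, the normalization would grow at every step, and the steps permitted by Lemma 2 would keep shrinking.

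## 5 The factored algorithm

Applying Proposition 4 to all factors in turn costs $K^{sM}$. We avoid this by working on independent parts of the model separately for as long as possible.

### 5.1 Decomposition along separators

For a set $C$ of variables, the *submodel on $C$* has only these variables. Factors with scope inside $C$ have weight one, and all others have weight zero.

**Proposition 5** *Suppose the variables are partitioned into blocks, and every factor of positive weight has its scope inside one block. Then $V_\lambda$ is the sum of the optimal values of the blocks, and $\pi_\lambda$ is the product of their optimal policies. A block with no factor of positive weight has value zero, and its actions follow $\mu$.*

**Proof:** The reward is a sum over blocks, and $\mu$ is a product over blocks. The next state of each block depends only on the variables of that block. If we substitute the sum of the block values into Equation (1), the integral therefore factors, and the equation holds. Uniqueness gives the claim about values, and Equation (2) gives the claim about policies. ■

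In particular, $B$ is an influence bound for every submodel, so Section 4 applies to submodels.

Proposition 5 also lets us merge solvers. To act, we call Act once in each block. To compare two states, we call Diff in the block where they differ, or flip a fair coin if they are equal or that block has no active factor. If the blocks partition $C$ and have solvers of costs $T_1,\dots,T_k$, the merged solver has cost $\sum_lT_l+O(|C|)$.

A graph of treewidth at most $w$ has a set of at most $w+1$ vertices whose removal leaves components with at most half of the vertices each [21]. The same holds in every induced subgraph. Figure 1 uses these separators to order the steps.

> **Build($C$)**
>
> **Input:** a set $C$ of variables.
> **Output:** a solver for the submodel on $C$.
>
> 1. Find $S\subseteq C$ with $|S|\le w+1$ such that the components $C_1,\dots,C_k$ of the interaction graph on $C\setminus S$ have size at most $|C|/2$.
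> 2. Call Build($C_l$) for every component.
> 3. Merge the resulting solvers, treating $S$ as one more block with no active factor.
> 4. For each factor whose scope lies in $C$ and meets $S$, raise its weight from 0 to 1 in $s$ steps. Update the solver by Proposition 4 at each step.

Figure 1: Construction of the solver. Build records only the separators and the order of the steps. Sampling takes place when the solver is called.

### 5.2 Bound on the running time

**Theorem 1** *Consider a hybrid factored MDP with $N$ variables, $M$ factors, treewidth $w$, degree $\Delta$ and influence bound $B\ge\max(1,\tau)$. Let $\kappa=B/(\tau(1-\gamma)^2)$. There is a randomized algorithm that, given any state $\mathbf x$, runs in expected time*
$$(2N)^{O(\kappa\Delta(w+1))},$$
*where the implied constant is absolute, and returns:*

1. *an action whose distribution is exactly $\pi^*(\cdot\mid\mathbf x)$;*
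2. *an unbiased estimate of $V^*(\mathbf x)$.*

*The average of $\lceil2\tau BM\delta^{-2}\log(2/\beta)\rceil$ independent estimates is within $\delta$ of $V^*(\mathbf x)$ with probability at least $1-\beta$.*

**Proof:** Every scope is a nonempty clique of the interaction graph. A scope inside $C$ therefore either meets $S$ or lies in exactly one component $C_l$. By induction and Propositions 4 and 5, Build($C$) returns a solver for the submodel on $C$, and it switches on each factor of that submodel exactly once. Applied to all the variables, it yields the exact sampler. The separators can be found by exhaustive search in time $N^{w+O(1)}$.

Let $t(C)\ge1$ be the cost of the solver for $C$, divided by $|C|$. Because the components are disjoint, the merged solver has cost $O(|C|\max_lt(C_l))$, where an empty maximum is one. At most $\Delta|S|$ factors meet $S$, and each takes $s$ steps. Hence, for an absolute constant $K_1$,
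$$t(C)\le K_1\,K^{s\Delta|S|}\,\max_lt(C_l).\tag{6}$$
The recursion has at most $\log_2(2N)$ levels. The final cost is thus at most
$$N\big(K_1K^{s\Delta(w+1)}\big)^{\log_2(2N)}=(2N)^{O(\kappa\Delta(w+1))}.$$

We turn to the value. Values add when solvers are merged, and each step adds its own increment $\tau U$. So $V^*(\mathbf x)$ is the sum of the increments of all $sM$ steps, each evaluated at the appropriate restriction of $\mathbf x$. We flip Inc once for every step and return $\tau b$ times the sum of the signs. This is unbiased by Proposition 3. It multiplies the running time by $O(sM/(1-\gamma))$, which the stated bound absorbs because $M\le\Delta N$ and $1/(1-\gamma)\le\kappa$.

Finally, $s\le64\kappa$ gives $\tau^2b^2s\le\tau B$. By Hoeffding's inequality, the average of $k$ estimates errs by more than $\delta$ with probability at most $2\exp(-k\delta^2/(2\tau BM))$. ■

The error $\delta$ refers to the total value, not to the value per agent. The running time does not depend on the sizes of the domains or on any Lipschitz constant.

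**Corollary 1** *Fix $\tau>0$, $\gamma<1$, $w$ and $\Delta$. The optimal policy can be sampled exactly in expected time polynomial in $N$, and $V^*(\mathbf x)$ can be estimated within $\delta$ in expected time polynomial in $N$, $1/\delta$ and $\log(1/\beta)$, in each of these cases:*

1. *$g(t)$ is bounded by a fixed subexponential function, as it is on lines and rings;*
2. *$\gamma\theta d$ is bounded by a fixed constant below one, which holds in particular when $\gamma d<1$.*

**Proof:** Proposition 2 gives an influence bound independent of $N$, and Theorem 1 applies. ■

Two further cases follow from the same analysis. If $\gamma d=1$, then $g(t)\le\min(d^t,n)$ gives $B=O(\log N)$, and the time is $N^{O(\log N)}$. If the interaction graph is planar, we can use the separators of Lipton and Tarjan [17], which have size $O(\sqrt{|C|})$ and leave components of size at most $2|C|/3$. Equation (6) then gives time $2^{O(\kappa\Delta\sqrt N)}$.

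## 6 Limits of tractability

This section shows that the hypotheses of Corollary 1 cannot be dropped, even for discrete models. Throughout, $\gamma\in(0,1)$ is a fixed rational number and $\mu$ is uniform.

### 6.1 A hard chain

We first show that small treewidth does not suffice for unregularized planning. The controller writes down several copies of each bit of a solution, and rare random events test whether the copies agree. Condon [4] used a related idea for one-way proof systems.

**Proposition 6** *From a graph $H$ one can construct in polynomial time a factored MDP with $w\le2$, $\Delta\le3$ and $d=0$, a state $\mathbf x_0$, and a number $\varepsilon_H\ge1/\mathrm{poly}(|H|)$, with the following property. Any estimate of $V^0(\mathbf x_0)$ within $\varepsilon_H$ determines the size of a maximum cut of $H$ in polynomial time.*

**Proof:** Delete isolated vertices. List the endpoints of all edges in positions $1,\dots,L$, so that edge $j$ occupies positions $2j-1$ and $2j$. Let $v_k\in\{1,\dots,L\}$ be the label of the vertex at position $k$. Put
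$$\alpha=\frac1{8L^5},\qquad u=2\alpha^2(1-2\alpha)^{L-2}\ge\alpha^2,\qquad\xi=\frac1{2L^2},\qquad\zeta=\frac{\gamma\xi u}{L}.$$

Position $k$ has two action variables, $a_k\in\{\pm1\}$ and $c_k\in\{1,2,3,4\}$. It has one state variable $X_k=(y_k,z_k)\in\{\pm1\}\times\{-1,0,1\}$. The CPF sets $y_k'=a_k$. It sets $z_k'$ to $+1$ or $-1$ with probability $\alpha$ each, and to $0$ otherwise. We call position $k$ *marked* if $z_k\ne0$.

For the moment we allow local rewards in $[-1,1]$. They are:

- $\zeta$ for each edge $j$ with $a_{2j-1}\ne a_{2j}$;
- $-1$ for each $k<L$ with $c_k\ne c_{k+1}$;
- for each $k$, the number $\xi$ times the $c_k$-th entry of $\big(z_kv_k,\,-z_kv_k,\,|z_k|y_k/2,\,-|z_k|y_k/2\big)$.

The interaction graph is a chain of six-cycles joined by bridges, so $w\le2$. Also $\Delta\le3$ and $d=0$.

Rewards of the third kind sum to at most $\frac12$ in absolute value. A nonconstant vector $(c_k)$ thus earns a negative total from the last two kinds, while some constant vector earns a nonnegative total. The best choice of $(c_k)$ therefore earns $\xi W(y,z)$, where
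$$W(y,z)=\max\Big(\Big|\sum_kz_kv_k\Big|,\ \frac12\Big|\sum_k|z_k|y_k\Big|\Big).$$
Let $\mathrm{cut}(a)$ count the edges with $a_{2j-1}\ne a_{2j}$. Substitution in the Bellman equation shows that
$$V^0(y,z)=\xi W(y,z)+\frac{\max_aF(a)}{1-\gamma},\qquad F(a)=\zeta\,\mathrm{cut}(a)+\gamma\xi\,E\,W(a,z').$$

Consider the excess of $W(a,z')$ over $|\sum_kz_k'v_k|$. With at most one mark, it is zero. With exactly two marks $k,l$, it is one if the marks have opposite signs, $v_k=v_l$ and $a_k=a_l$. Otherwise it is zero. With three or more marks it is at most $L/2$, and this event has probability at most $(2\alpha L)^3/6$.

Let $G(a)$ count the pairs $k<l$ with $v_k=v_l$ and $a_k=a_l$. We have shown that
$$E\,W(a,z')=W_0+uG(a)+e(a),\qquad0\le e(a)\le\alpha^3L^4\le\frac u{8L},$$
where $W_0=E|\sum_kz_k'v_k|$. This constant is computable in polynomial time by convolution. It follows that
$$\frac{F(a)-\gamma\xi W_0}{\zeta}-\mathrm{cut}(a)-LG(a)\in\big[0,\tfrac18\big].$$
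The count $G(a)$ reaches its known maximum $G_{\max}$ exactly when all copies of each vertex agree. Since $\mathrm{cut}(a)\le L/2$, the maximum of $\mathrm{cut}(a)+LG(a)$ is $LG_{\max}$ plus the size of a maximum cut.

Let $\mathbf x_0$ have no marks. An estimate of $V^0(\mathbf x_0)$ within $\zeta/4$ gives the size of a maximum cut within $\frac38$, and hence exactly. Finally, replace each $R_j$ by $(1+R_j)/2\in[0,1]$. This halves the value and adds a known constant, so $\varepsilon_H=\zeta/8$ suffices. ■

### 6.2 Necessity of the assumptions

Scaling the rewards up has the same effect as lowering the temperature. When $\gamma d>1$, the dynamics can perform this scaling while every local reward stays in $[0,1]$.

**Theorem 2** *In each of the following settings, it is NP-hard to compute the optimal value of a given state within additive error 1, even if all domains have at most six elements:*

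1. *no regularization, with $w\le2$, $\Delta\le3$ and $d=0$;*
2. *any fixed $\tau>0$, with $w\le2$, $d=0$ and unbounded degree;*
3. *any fixed $\tau>0$ and any fixed fan-out $d$ with $\gamma d>1$, with $w\le2$ and $\Delta\le d+1$;*
4. *any sufficiently small fixed $\tau>0$, with $\Delta\le3$, $d=0$ and unbounded treewidth.*

**Proof:** For the first setting, take $\lceil1/\varepsilon_H\rceil$ disjoint copies of the model of Proposition 6. Their values add.

For the next two, let $V^\Lambda$ be the regularized value of that model with its reward multiplied by $\Lambda$. There are $8^L$ joint actions, so Equation (3) gives $|V^\Lambda-\Lambda V^0|\le\tau L\log8/(1-\gamma)$. An estimate of $V^\Lambda(\mathbf x_0)$ within 1 therefore determines the size of a maximum cut whenever
$$\Lambda\ge\Lambda_0:=\frac1{\varepsilon_H}\Big(1+\frac{\tau L\log8}{1-\gamma}\Big).$$
The number $\Lambda_0$ is polynomial in $L$. Repeating every local reward an integer number $\Lambda\in[\Lambda_0,\Lambda_0+2]$ of times proves the second claim.

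For the third claim, replace each local reward $R_j$ by a complete $d$-ary tree of height $h$ whose nodes are new $\{0,1\}$-valued state variables. The root becomes 1 with probability $R_j(\mathbf x,\mathbf a)$. Every other node copies the previous value of its parent, and each leaf pays a reward equal to its value.

Let $\mathbf e$ be the state of all the trees, and let $\Phi(\mathbf e)=\sum_\nu(\gamma d)^{\mathrm{ht}(\nu)}e_\nu$. Here $\mathrm{ht}(\nu)$ is the height of node $\nu$, and leaves have height zero. Then
$$\sum_{\nu\text{ leaf}}e_\nu+\gamma\,E\,\Phi(\mathbf e')=\Phi(\mathbf e)+\Lambda R(\mathbf x,\mathbf a),\qquad\Lambda=\gamma(\gamma d)^h.$$
So $V^\Lambda(\mathbf x)+\Phi(\mathbf e)$ solves Equation (1) for the new model, whose value at $(\mathbf x_0,\mathbf 0)$ is thus $V^\Lambda(\mathbf x_0)$. Since $\gamma d>1$, a height $h=O(\log L)$ gives $\Lambda\ge\Lambda_0$, and the trees have polynomial size.

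Each original reward had a scope of two variables. The construction therefore attaches triangles to edges of the interaction graph and hangs trees from them, which keeps the treewidth at most two. The fan-out is $d$. Since $d\ge2$, the degree is at most $d+1$.

For the fourth claim, take a 3-regular graph on $N$ vertices. Use one binary action variable per vertex, a unit reward for each cut edge, and no state variables. By Equation (3), $(1-\gamma)V^*$ is within $\tau N\log2$ of the size of a maximum cut, which is at least $3N/4$. There is a constant $c>1$ such that approximating this size within a factor $c$ is NP-hard on 3-regular graphs [2]. The claim follows for small $\tau$. ■

## 7 Conclusions

We have shown that treewidth controls the complexity of optimal planning in hybrid factored MDPs of bounded degree and influence, once the objective has any fixed amount of entropy regularization. The optimal value function may couple all the variables, but the algorithm never represents it. It suffices to sample the policy and to flip coins for local differences in value, and both abilities survive a small change to the model at constant relative cost. For fixed temperature and bounded treewidth and degree, the worst-case boundary between polynomial time and NP-hardness lies at $\gamma d=1$.

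The result concerns complexity, and we do not claim that the algorithm is practical. Its exponent grows with $1/\tau$ and $1/(1-\gamma)$, and it is large for the discount factors used in applications. By Proposition 6 and Equation (3), the dependence on $1/\tau$ cannot be made polynomial unless NP = RP. It remains open whether these parameters and the treewidth can be moved out of the exponent of $N$ and into a multiplicative constant.
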